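# Integration of submonotone operators without cyclicity

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximal submonotone operator is a Clarke subdifferential only if it satisfies an additional cyclic condition. We show that in finite dimensions this condition can always be restored by adding a second submonotone operator. Precisely, if $T$ is maximal submonotone with nonempty values on an open set $U\subset\mathbb R^n$, then $T+S=\partial f$ on $U$ for another such operator $S$ and a lower-$C^1$ function $f$. No assumption is made on the modulus of submonotonicity. Consequently, a locally Lipschitz function on $U$ is a difference of two lower-$C^1$ functions if, and only if, its gradient is almost everywhere a difference of two such operators. The theorem fails in $\ell^2$, even locally and even if $S$ is only required to be directionally submonotone.

**Key words** Submonotonicity, cyclicity, integration, lower-$C^1$ function, approximate convexity.

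**AMS Subject Classification** *Primary* 49J52, 47H05; *Secondary* 26B25.

## 1 Introduction

A theorem of Spingarn [20] identifies the lower-$C^1$ functions on an open set $U\subset\mathbb R^n$ as the locally Lipschitz functions whose Clarke subdifferential is *submonotone* (strictly submonotone, in his terminology). An operator $T$ has this property if every $x_0\in U$ has, for each $\varepsilon>0$, a neighborhood on which

$$\langle p-p',x-x'\rangle\ge-\varepsilon|x-x'|\qquad(p\in T(x),\ p'\in T(x')).\tag{1}$$

Lower-$C^1$ functions are, locally, maxima of compact families of $C^1$ functions. They coincide with the locally Lipschitz approximately convex functions [7].

Most submonotone operators are not subdifferentials: every continuous vector field satisfies (1), and so does every monotone operator. The missing condition is a cyclic form of (1) along closed polygonal paths. It was found by Janin [14] in $\mathbb R^n$, and developed in Banach spaces by Daniilidis, Georgiev and Penot [9] and by Daniilidis and Georgiev [8]. In finite dimensions, their counterpart of Rockafellar's integration theorem [16] reads as follows ([8, Theorem 14]).

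**(S)** The maximal cyclically submonotone operators with nonempty values on $U$ are exactly the Clarke subdifferentials of lower-$C^1$ functions.

**Operators that are not cyclic**

Statement (S) gives no information on the remaining submonotone operators. One would like to know whether they are essentially wilder than subdifferentials, or whether each of them is still controlled by a lower-$C^1$ function. We prove the following (Theorem 13 and Corollaries 14 and 15).

**(I)** For every maximal submonotone operator $T$ with nonempty values on $U\subset\mathbb R^n$, there are an operator $S$ of the same kind and a lower-$C^1$ function $f$ such that $T+S=\partial f$ on $U$.

**(D)** A locally Lipschitz function on $U\subset\mathbb R^n$ is a difference of lower-$C^1$ functions if, and only if, its gradient is almost everywhere a difference of two operators as in (I).

**(Z)** The sets on which an operator as in (I) can have values of dimension at least $k$ are the same as for subdifferentials of lower-$C^1$ functions.

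Unlike (S), statement (I) has no directional version in Hilbert space (Theorem 16).

The closest earlier decomposition is that of Asplund [2], see also [3], which splits a subdifferential off a monotone operator and leaves an acyclic remainder. In (I) the operator is instead completed to a subdifferential. Shugart [19] has given a planar example of two acyclic monotone operators whose sum is a nonconstant gradient. Singular sets were studied by Zajíček [22] and Veselý [21] for monotone operators, and by Duda and Zajíček [11] for semiconvex functions.

Let us indicate where the difficulty lies. Statement (I) cannot be reduced to the monotone case by subtracting a continuous field: already on the line, the jumps of a submonotone operator need not be locally summable. A submonotone operator does resemble a monotone one at each small scale. However, the monotone operator changes with the scale, and the errors need not be summable. Moreover, completing a monotone operator may enlarge its range by a factor of order $n$, and such a loss cannot be repeated at every scale.

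Section 2 removes the repeated loss. We complete monotone operators under a condition on the ranges that is inherited by the values of the completion at every point. Section 3 is the main part of the proof. It shows that arbitrarily many scales can be crossed with a total error that does not depend on their number. Section 4 contains the integration theorem, its consequences and the counterexample.

Several techniques are borrowed. Proposition 6 adapts Cabré's use of a Neumann problem and its contact set [4], and the passage to convex envelopes in [1]. Its trace inequality has the form of Donaldson's $J$-equation [10]. Gluing by maxima goes back to Richberg [15]. The separate treatment of nearly conical scales is in the spirit of quantitative stratification [5]. The counterexample uses a laminate, as in [6].

## 2 Submonotone operators and monotone models

We write $B(z,r)$ for closed balls, $\mathbb B=B(0,1)$, $\sigma_K$ for the support function of $K$, and $d_H$ for the Hausdorff distance. The letters $K,\Sigma,\Omega$ denote nonempty compact convex subsets of $\mathbb R^n$. Standard facts on monotone operators and subdifferentials can be found in [17] and [18].

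### 2.1 Submonotone cuscos

A *cusco* is an upper semicontinuous operator with nonempty compact convex values.

**Lemma 1** *Two submonotone cuscos on $U$ whose values meet at every point are equal.*

**Proof** Let $T,T'$ be the operators, $p\in T(x)$ and $|e|=1$. Choose $p_t\in T(x+te)\cap T'(x+te)$. By (1), $\liminf_{t\downarrow0}\langle p_t-p,e\rangle\ge0$. The cluster points of $p_t$ lie in $T'(x)$, so $\sigma_{T(x)}\le\sigma_{T'(x)}$. The reverse inequality follows by symmetry. $\square$

A submonotone operator with nonempty values on $U$ is locally bounded [12, Theorem 2.4]. Closing its graph and convexifying its values yields a submonotone cusco. By Lemma 1, the maximal submonotone operators with nonempty values on $U$ are therefore exactly the submonotone cuscos.

If $A$ is a continuous map or a monotone cusco, we set

$$I_A(x,y)=\int_0^1\langle A(x+\lambda(y-x)),y-x\rangle\,d\lambda .$$

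In the second case the integrand is single-valued for all but countably many $\lambda$.

Suppose that the maps $A_i$ are continuous and uniformly bounded, and that all cluster points of their graphs lie in the graph of a monotone cusco $A$. If $(x_i,y_i)\to(x,y)$, dominated convergence shows that both $I_{A_i}(x_i,y_i)$ and $I_A(x_i,y_i)$ tend to $I_A(x,y)$. Hence

$$I_{A_i}\to I_A\quad\text{uniformly on compact sets.}\tag{2}$$

### 2.2 Admissible pairs

The next condition bounds an anisotropic Cheeger constant.

**Definition 2** *We write $K\prec\Omega$ if for every $\mu>0$ there is a nonzero Lipschitz function $\varphi\ge0$, supported in $\Omega+\mu\mathbb B$, such that*

$$\int\sigma_K(-\nabla\varphi)\le\int\varphi.\tag{3}$$

*The pair $(K,\Sigma)$ is called* admissible *if $K\prec K+\Sigma$.*

Whenever a pair $(K,\Sigma)$ is given, $\Omega$ stands for $K+\Sigma$.

The relation $K\prec\Omega$ is preserved when $K$ is decreased and when $\Omega$ is enlarged or translated. By Jensen's inequality, (3) is preserved by mollification. Mollifying the indicator function of $n\mathbb B$, whose perimeter equals its volume, shows that $(\mathbb B,(n-1)\mathbb B)$ is admissible.

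**Lemma 3** *If $K\prec\Omega\subset R\mathbb B$ and $0<\delta\le1$, then $K+\delta\mathbb B\prec\Omega+C\sqrt\delta\,\mathbb B$, where $C=C(n,R)$. In particular, Hausdorff limits of admissible pairs are admissible.*

**Proof** Take $\mu=\sqrt\delta$ in Definition 2 and mollify $\varphi$ at scale $\mu$. Then $\int|\nabla\varphi|\le C_n\mu^{-1}\int\varphi$, so

$$\int\sigma_{K+\delta\mathbb B}(-\nabla\varphi)\le\lambda\int\varphi,\qquad\lambda=1+C_n\mu .$$

The function $\varphi(\cdot/\lambda)$ satisfies (3) for $K+\delta\mathbb B$. Its support lies in $\lambda(\Omega+2\mu\mathbb B)\subset\Omega+C\mu\mathbb B$. For the last assertion, apply this to the members of a convergent sequence and let $\delta\to0$. $\square$

### 2.3 Monotone models

**Definition 4** *A* model over $(K,\Sigma)$ *is a triple $(A,S,u)$ with the following properties.*

(i) *$A$ and $S$ are monotone cuscos on $\mathbb R^n$ with values in $K$ and $\Sigma$, the function $u$ is convex, and $\partial u=A+S$.*

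(ii) *For each $\varepsilon>0$, writing $x_\varepsilon=(\partial u+\varepsilon\,\mathrm{Id})^{-1}$, there is a measurable field $p$ on $\mathbb R^n$ with $p(y)\in A(x_\varepsilon(y))$ a.e. and $\operatorname{div}p\le1$ in the sense of distributions.*

**Lemma 5** (i) *If $(A,S,u)$ is a model, so is $(A(z+t\,\cdot),S(z+t\,\cdot),t^{-1}u(z+t\,\cdot))$ for all $z\in\mathbb R^n$ and $t>0$.*

(ii) *Let $(A_i,S_i,u_i)$ be models over $(K,\Sigma)$ with $u_i(0)=0$. There is a model $(A,S,u)$ over $(K,\Sigma)$ such that, along a subsequence, $u_i\to u$ locally uniformly and the graphs of $A_i,S_i$ cluster only in the graphs of $A,S$.*

(iii) *In every model, the pair $(A(x),S(x))$ is admissible for every $x$.*

**Proof** (i) Use the field $p(\cdot+\varepsilon z/t)$, where $p$ corresponds to $\varepsilon/t$.

(ii) Pass to a subsequence along which the functions and the graphs converge, and convexify the values of the limit graphs. Lemma 1 gives $\partial u=A+S$. The maps $x_\varepsilon^i$ converge pointwise to $x_\varepsilon$, so $\operatorname{dist}(p_i(y),A(x_\varepsilon(y)))\to0$ a.e. Since $A$ has convex values, any weak\* cluster point of $(p_i)$ has the required properties.

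(iii) Let $h=(u+\frac12|\cdot|^2)^*-\langle x,\cdot\rangle$. This function is coercive, its gradient is $x_1(\cdot)-x$, and its set of minimizers is $\partial u(x)+x$. Put $\varphi=(\min h+\tau-h)^+$ with $\tau>0$. Monotonicity gives $\sigma_{A(x)}(x_1(y)-x)\le\langle p(y),x_1(y)-x\rangle$, so

$$\int\sigma_{A(x)}(-\nabla\varphi)\le\int\langle p,-\nabla\varphi\rangle\le\int\varphi .$$

As $\tau\downarrow0$, the support of $\varphi$ shrinks to $\partial u(x)+x$. Thus $A(x)\prec\partial u(x)=A(x)+S(x)$. $\square$

**Proposition 6** *Let $(K,\Sigma)$ be admissible, and let $\Gamma\subset2\mathbb B\times K$ be a monotone graph with $0\in\operatorname{dom}\Gamma$. Then there is a model over $(K,\Sigma)$ with $\Gamma\subset\operatorname{gph}A$.*

**Proof** Take a maximal monotone extension $A'$ of $\Gamma$ and set

$$A=\big((A'+N_{2\mathbb B})^{-1}+N_K\big)^{-1},$$

where $N$ denotes the normal cone. The operator $A'+N_{2\mathbb B}$ is maximal monotone with bounded domain, hence onto. A second use of the sum theorem shows that $A$ is maximal monotone with range exactly $K$. Thus $A$ is a cusco on $\mathbb R^n$, and it extends $\Gamma$.

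Let $A_m$ be the mollification at scale $1/m$ of a Borel selection of $A$. It is smooth, monotone and $K$-valued. Denote by $G_m\ge0$ the symmetric part of $DA_m$.

*Step 1. A variational inequality.* Choose a smooth probability density $\varphi$, supported in $\Omega+m^{-1}\mathbb B$, with $\lambda:=\int\sigma_K(-\nabla\varphi)\le1$. On a ball containing this support, the $m$-Lipschitz functions of mean zero form a bounded closed convex subset of $H^1$. A continuous monotone variational inequality on such a set has a solution [13]. Writing it in Minty's form, we obtain an $m$-Lipschitz function $v$ such that

$$\int\langle A_m(\nabla w),\nabla w-\nabla v\rangle\varphi+\int(w-v)\big(\lambda\varphi-\sigma_K(-\nabla\varphi)\big)\ge0\tag{4}$$

for all $m$-Lipschitz $w$. The mean of $w$ is irrelevant by the choice of $\lambda$. Set

$$u_m(x)=\max_{y\in\operatorname{supp}\varphi}\big(\langle x,y\rangle-v(y)\big).$$

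This convex function has its subgradients in $\Omega+m^{-1}\mathbb B$.

*Step 2. For almost every $x_0$ with $|x_0|<m$ and every $\varepsilon>0$,*

$$\operatorname{tr}\big((D^2u_m(x_0)+\varepsilon\,\mathrm{Id})^{-1}G_m(x_0)\big)\le1.\tag{5}$$

By Alexandrov's theorem we may assume that $u_m$ has a second order expansion at $x_0$. Let $g$ be its Taylor polynomial plus $\frac\varepsilon2|\cdot-x_0|^2$. For every sufficiently small ball $X$ centered at $x_0$ there is $c>0$ such that $g-c>u_m$ on $\partial X$. Put

$$\psi(y)=\max_{x\in X}\big(\langle x,y\rangle-g(x)+c\big),\qquad\xi=(\psi-v)^+ .$$

At a point $y$ realizing $u_m(x_0)$ we have $\xi(y)\ge c$. Hence $\xi\varphi\not\equiv0$.

If $y\in\operatorname{supp}\varphi$ and $\xi(y)>0$, the maximum defining $\psi(y)$ cannot be attained on $\partial X$. At such points, therefore, $\nabla\psi(y)=\nabla g^*(y)\in X$. Apply (4) to $w=\max(v,\psi)=v+\xi$, and write $p=A_m\circ\nabla g^*$. Since $p$ is $K$-valued,

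$$0\le\int\langle p,\nabla(\xi\varphi)\rangle+\lambda\int\xi\varphi=\int(\lambda-\operatorname{div}p)\,\xi\varphi .$$

Thus $\operatorname{tr}((D^2g)^{-1}G_m(x))\le1$ for some $x\in X$. Shrinking $X$ proves (5).

*Step 3. Passage to the limit.* Inequality (5) implies $D^2u_m\ge G_m$ a.e. on $B(0,m)$. Let $\tilde u_m$ be a mollification of $u_m$ at a scale, smaller than 1, on which $G_m$ varies by at most $1/m$ in $B(0,m)$. The singular part of the Hessian of $u_m$ is nonnegative. For $G\ge0$, the function $H\mapsto\operatorname{tr}(H^{-1}G)$ is convex and nonincreasing on positive definite matrices. Hence, on $B(0,m-1)$,

$$D^2\tilde u_m\ge G_m-m^{-1}\mathrm{Id},\qquad\operatorname{tr}\big((D^2\tilde u_m+\varepsilon\,\mathrm{Id})^{-1}G_m\big)\le1+\frac n{\varepsilon m}.\tag{6}$$

Along a subsequence, $\tilde u_m-\tilde u_m(0)$ converges to a convex function $u$ with subgradients in $\Omega$, and the graphs of the bounded maps $\nabla\tilde u_m-A_m$ converge. Their limit is monotone by (6). Convexifying its values gives a monotone cusco $S$, and $\partial u=A+S$ by Lemma 1.

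The trace in (6) is the divergence of $A_m\circ(\nabla\tilde u_m+\varepsilon\,\mathrm{Id})^{-1}$ at the corresponding point. A weak\* cluster point of these fields satisfies Definition 4(ii).

It remains to see that $S$ is $\Sigma$-valued. Let $q\in S(x)$, $|e|=1$, $p_t\in A(te)$ and $q_t\in S(te)$. Since the range of $A$ is $K$, monotonicity and boundedness give

$$\liminf_{t\to\infty}\langle p_t,e\rangle\ge\sigma_K(e),\qquad\liminf_{t\to\infty}\langle q_t,e\rangle\ge\langle q,e\rangle .$$

As $p_t+q_t\in K+\Sigma$, we conclude that $\langle q,e\rangle\le\sigma_\Sigma(e)$. $\square$

## 3 Passage from small to large scales

Throughout this section $T:\mathbb R^n\to\mathbb R^n$ is continuous. No constant will depend on its modulus of continuity. For a function $f$ we write

$$e_f(x,q;y)=f(x)+I_T(x,y)+\langle q,y-x\rangle-f(y).$$

**Definition 7** (i) *A function $f$ on a ball $X$ is a* $(\Sigma,\beta)$-potential *if for every $x\in X$ there is $q\in\Sigma$ such that*

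$$e_f(x,q;y)\le\beta(|y-x|)\,|y-x|\qquad\text{for all }y\in X.\tag{7}$$

(ii) *$T$ has property $\mathcal P(R,\varepsilon,\beta,\rho)$ if the following holds. Whenever $(K,\Sigma)$ is admissible, $K,\Sigma\subset R\mathbb B$, $0<r\le\rho$ and $T(B(z,2r))\subset K$, there is a $(\Sigma+\varepsilon\mathbb B,\beta)$-potential on $B(z,r)$.*

Exchanging $x$ and $y$ in (7) shows that a potential satisfies

$$f(y)-f(x)\le I_T(x,y)+\sigma_\Sigma(y-x)+(\sup\beta)|y-x|.\tag{8}$$

The aim of this section is the next result. Its point is that $\delta$ does not depend on the ratio $r_0/\rho$.

**Proposition 8** *For $R\ge1$ and $0<\eta<1$ there exist $\delta\in(0,\eta)$ and $M>0$ with the following property. Let $0<\rho\le r_0$, and suppose that $T$ has $\mathcal P(R+1,\delta,\beta_0,\rho)$, where $0\le\beta_0\le\delta$. Suppose also that*

$$\langle T(x)-T(y),x-y\rangle\ge-\delta|x-y|\tag{9}$$

*whenever $|x-y|\le4r_0$. Then $T$ has $\mathcal P(R,2\eta,\beta_1,r_0)$, where*

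$$\beta_1(t)=\min\{2\eta,\ \beta_0(t)+Mt/\rho\}.$$

### 3.1 Solvable pairs

Fix $R$ and $\eta$, and choose $L\ge2$ so large that

$$\frac{4R+5}{L-1}+\frac{4R}{\sqrt{L-1}}\le\frac\eta2.\tag{10}$$

Let $\mathcal A$ be the set of admissible pairs with $K,\Sigma\subset R\mathbb B$. It is compact by Lemma 3.

We call $T$ *$\delta$-fine at scale $\rho$* if it has $\mathcal P(R+1,\delta,\beta_0,\rho)$ for a function $0\le\beta_0\le\delta$, which is regarded as part of the data. We call $T$ *$(K,\delta)$-controlled* on a ball if, on that ball, it takes values in $K+\delta\mathbb B$ and satisfies (9). When a radius $r$ is given, we put

$$b_{\zeta,M}(t)=\min\Big\{\eta+\zeta,\ \beta_0(t)+\frac{Mt}{\min(\rho,r)}\Big\}.$$

These notions are invariant under the replacement of $T,f,\rho,\beta_0,r$ by $T(z+s\,\cdot)$, $s^{-1}f(z+s\,\cdot)$, $\rho/s$, $\beta_0(s\,\cdot)$, $r/s$.

**Definition 9** *A pair $(K,\Sigma)\in\mathcal A$ is* $\zeta$-solvable *if there are $0<\delta\le1/(2L)$ and $M$ with the following property. Whenever $T$ is $\delta$-fine at some scale $\rho$ and $(K,\delta)$-controlled on some ball $B(z,r/\delta)$, there is a $(\Sigma+\zeta\mathbb B,b_{\zeta,M})$-potential $f$ on $B(z,Lr)$ such that*

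$$f(y)-f(z)\le\sigma_\Omega(y-z)-\delta r\qquad\text{for }r\le|y-z|\le Lr.\tag{11}$$

*If this is required only for $r\le\delta\rho$, the pair is* $\zeta$-solvable at small scales.

Let $\Delta(K,\Sigma)$ be the infimum of those $\zeta\in(0,1)$ for which the pair is $\zeta$-solvable. We set $\Delta(K,\Sigma)=1$ if there are none.

**Lemma 10** (i) *Let $f$ be a $(\Sigma+\zeta\mathbb B,b_{\zeta,M})$-potential on $B(z,Lr)$ with $f(y)-f(z)\le\sigma_\Omega(y-z)+\varepsilon r$, where $0<\varepsilon\le1$. Put $\zeta'=\zeta+4L\varepsilon$. Then $f-2\varepsilon|\cdot-z|^2/r$ is a $(\Sigma+\zeta'\mathbb B,b_{\zeta',M+2})$-potential, and it satisfies* (11) *for every $\delta\le\varepsilon$.*

(ii) *Every pair in $\mathcal A$ is $\zeta$-solvable at small scales, for every $\zeta>0$.*

(iii) *$\Delta$ is upper semicontinuous on $\mathcal A$.*

**Proof** (i) Replace $q$ by $q-4\varepsilon(x-z)/r$. The left side of (7) increases by $2\varepsilon|y-x|^2/r$, which is at most $4L\varepsilon|y-x|$.

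(ii) By Lemma 3, the pair $(K+\delta\mathbb B,\Sigma+C\sqrt\delta\,\mathbb B)$ is admissible. For small $\delta$ its sets lie in $(R+1)\mathbb B$. Since $Lr\le\rho$, fineness provides a potential for this pair on $B(z,Lr)$. By (8), assertion (i) applies to it with $\zeta$ and $\varepsilon$ of order $\sqrt\delta$.

(iii) Let $(K,\Sigma)$ be $\zeta$-solvable with constants $\delta,M$. A pair whose sets are within $\varepsilon\le\delta/(4L)$ of $K$ and $\Sigma$ is then $(\zeta+\varepsilon)$-solvable with constants $\delta/2,M$. $\square$

### 3.2 Gluing by maxima

Given $K$ and $\kappa>0$, we call a ball $B$ *full* if $K\subset\operatorname{co}T(B)+2\kappa\mathbb B$.

**Lemma 11** *Let $(K,\Sigma)\in\mathcal A$, $\zeta\in(0,1)$ and $\kappa\ge0$. Assume that every $(K',\Sigma')\in\mathcal A$ with*

$$K'\subset K,\qquad\Sigma'\subset\Sigma,\qquad d_H(K',K)\ge\kappa\tag{12}$$

*is $\zeta$-solvable. Then for each $\gamma\in(0,1)$ there are $\delta>0$ and $M$ with the following property. If $T$ is $\delta$-fine at scale $\rho$ and $(K,\delta)$-controlled on $B(z,2r)$, there exist a model $(A,S,u)$ over $(K,\Sigma)$ and a $(2R+4)$-Lipschitz function $f$ on $X=B(z,r)$ such that:*

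(a) *$u\le f\le u+\gamma r$ on $X$, and $T(x)\in A(B(x,\gamma r))+\gamma\mathbb B$ for $x\in X$;*

(b) *at every regular point $x\in X$, inequality* (7) *holds with $\beta=b_{\zeta,M}$ and some $q\in\Sigma+\zeta\mathbb B$.*

*Here $x$ is called* regular *if $\kappa=0$, or $r\le\rho$, or $B(x,\gamma r)$ is not full.*

**Proof** Suppose that the assertion fails for $\delta=1/i$ and $M=i$, with data $T_i,\rho_i$. Normalize $z=0$ and $r=1$. Passing to a subsequence, we may assume that either all $\rho_i\ge1$ or all $\rho_i<1$, and that the graphs of $T_i$ over $2\mathbb B$ converge in the Hausdorff metric. The limit $\Gamma\subset2\mathbb B\times K$ is monotone and has domain $2\mathbb B$.

Let $(A,S,u)$ be given by Proposition 6. By Lemma 1, $A(x)=\operatorname{co}\Gamma(x)$ for $|x|<2$. The second assertion of (a) holds for large $i$.

*Step 1. Local potentials.* Let $E_i$ be the set of regular points for $T_i$, and let $E$ be the compact outer limit of $(E_i)$. For $x\in E$, the pair $(A(x),S(x))$ lies in $\mathcal A$ by Lemma 5(iii). If $\rho_i\ge1$, we use that it is $\zeta$-solvable at small scales.

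If $\rho_i<1$, this pair satisfies (12), so it is $\zeta$-solvable. Indeed, otherwise $\kappa>0$ and, for all large $i$,

$$K\subset A(x)+\kappa\mathbb B\subset\operatorname{co}T_i(B(x,\gamma/2))+2\kappa\mathbb B .$$

Then $B(x,\gamma/2)$ contains no point of $E_i$, which contradicts $x\in E$.

Let $\delta_x,M_x$ be the constants of this pair. Choose $s_x>0$ such that $s_x\le\delta_x/4$, $(4R+5)s_x\le\gamma$ and

$$A(B(x,s_x/\delta_x))\subset A(x)+\tfrac12\delta_x\mathbb B .$$

Cover $E$ by finitely many open balls with centers $x_a\in E$ and radii $\delta_as_a/(8R+8)$, where the index $a$ refers to $x_a$. For large $i$ these balls cover $E_i$, and $T_i$ is $(A(x_a),\delta_a)$-controlled on $B(x_a,s_a/\delta_a)$. We obtain potentials $f_a$ on $B(x_a,Ls_a)$, with covectors in $S(x_a)+\zeta\mathbb B$. They are $(2R+4)$-Lipschitz by (8).

Normalize them by $f_a(x_a)=u(x_a)+\delta_as_a/2$. Then $f_a>u$ on the covering ball centered at $x_a$. On the other hand, $\sigma_{\partial u(x_a)}(y-x_a)\le u(y)-u(x_a)$, so (11) gives $f_a<u$ for $s_a\le|y-x_a|\le Ls_a$.

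Let $f$ be the maximum of $u$ and the functions $f_a$, each taken on its own ball. It is $(2R+4)$-Lipschitz. Since $f_a\le u+(4R+5)s_a$, it satisfies (a).

*Step 2. Verification of* (b). Let $x\in E_i$. Then $f(x)=f_a(x)>u(x)$ for some $a$, and so $|x-x_a|<s_a$. Let $q$ be the covector of $f_a$ at $x$. If $y\in B(x_a,Ls_a)$, then $f(y)\ge f_a(y)$, and (7) holds as soon as $M\ge M_a/s_a$.

Otherwise $t=|y-x|\ge(L-1)s_a$. Choose $q'\in S(x_a)$ with $|q-q'|\le\zeta$. For $q_\lambda\in S(x+\lambda(y-x))$, monotonicity and boundedness give

$$\langle q_\lambda-q',y-x\rangle\ge-2R\min(s_a/\lambda,t)\ge-2R\sqrt{s_at/\lambda}.$$

Hence $I_S(x,y)\ge\langle q',y-x\rangle-4R\sqrt{s_at}$. Since $f(y)\ge u(y)=u(x)+I_A(x,y)+I_S(x,y)$, we obtain

$$e_f(x,q;y)\le(4R+5)s_a+4R\sqrt{s_at}+\zeta t+(I_{T_i}-I_A)(x,y).$$

By (10) and (2), this is at most $(\eta+\zeta)t$ for large $i$. It is then also at most $Mt^2$ if $M\ge2/s_a$. Thus (b) holds for large $i$, a contradiction. $\square$

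### 3.3 Gluing by averages

Lemma 11 says nothing at points where the range of $T$ stays almost equal to $K$ over many scales. We now deal with these points.

**Lemma 12** *$\Delta$ vanishes on $\mathcal A$.*

**Proof** Suppose that $\Delta_0=\max\Delta>0$. In the compact set $\{\Delta=\Delta_0\}$ choose a pair $(K,\Sigma)$ that minimizes the integral of $\sigma_\Omega$ over the unit sphere. Every other admissible pair $(K',\Sigma')$ with $K'\subset K$ and $\Sigma'\subset\Sigma$ then has $\Delta<\Delta_0$.

*Step 1. Rigidity of the pair.* No proper subset $\Sigma'$ of $\Sigma$ makes $(K,\Sigma')$ admissible, because $\Delta(K,\Sigma)\le\Delta(K,\Sigma')$. By Lemma 5(iii), every model over $(K,\Sigma)$ therefore satisfies

$$A(x)=K\ \Longrightarrow\ S(x)=\Sigma.\tag{13}$$

Let $V=\operatorname{span}(K-K)$, and let $\pi$ be the orthogonal projection onto $V$. Apply Proposition 6 to $\Gamma=(V^\perp\cap\mathbb B)\times K$. By (13), $S=\Sigma$ on $V^\perp\cap\mathbb B$, and monotonicity of $S$ gives $\Sigma-\Sigma\subset V$. Fix a linear function $\ell$ whose gradient lies in $\Omega$. Then

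$$0\le\sigma_\Omega(v)-\ell(v)\le4R|\pi v|\qquad(v\in\mathbb R^n).\tag{14}$$

Next, there are $\kappa>0$ and $L_1\ge1$ such that every model over $(K,\Sigma)$ satisfies, with $t=|y-x|$,

$$K\subset\operatorname{co}A(B(x,t/L_1))+3\kappa\mathbb B\ \Longrightarrow\ u(y)-u(x)\ge\sigma_\Omega(y-x)-\tfrac12\eta t.\tag{15}$$

If not, take counterexamples with $\kappa\to0$ and $L_1\to\infty$, rescaled so that $x=0$ and $t=1$. Lemma 5 produces a limit model with $A(0)=K$ and $u(y)-u(0)<\sigma_\Omega(y)$ for some $y$. This is impossible, since $\partial u(0)=\Omega$ by (13).

Decrease $\kappa$ so that $K$ has width at least $8\kappa$ in every direction of $V$. The pairs in $\mathcal A$ satisfying (12) form a compact set on which $\Delta<\Delta_0$. By Lemma 10(iii), they are all $\zeta$-solvable for one $\zeta\in(0,\Delta_0)$. Thus Lemma 11 is available.

*Step 2. Reduction.* Constants denoted by $C_0$ depend only on $n,R,\kappa$. A number $L_2\ge2L_1$, depending only on these, $\eta$ and $L_1$, is fixed in Step 6. Constants denoted by $C$ may also depend on $L$ and $L_2$.

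Let $N$ be a large integer such that

$$2^N\ge2L_2,\qquad\gamma:=2^{-3N-2}/\sqrt n\le\kappa .$$

Finally, let $\delta\le\gamma$ be sufficiently small in terms of $N$. The constants $C_0$ and $C$ do not depend on $N$ or $\delta$.

Let $T$ be $\delta$-fine at scale $\rho$ and $(K,\delta)$-controlled on $B(z,r/\delta)$. We may decrease $\rho$ so that $\rho\le r$. We shall construct on $X=B(z,Lr)$ a $(\Sigma+\zeta'\mathbb B,b_{\zeta',M})$-potential $F$ with

$$\zeta'=\zeta+C/N,\qquad F(y)-F(z)\le\sigma_\Omega(y-z)+Cr/N,\tag{16}$$

where $M$ is independent of the data. Lemma 10(i) then gives $\Delta_0\le\zeta+C/N$, which is a contradiction for large $N$.

Let $d_0(x)$ be the infimum of the radii of the full balls centered at $x$, with $\inf\emptyset=\infty$. If $d_0(z)\ge2Lr$, all points of $X$ are regular when Lemma 11 is applied to $X$, and that lemma provides $F$. We therefore assume that $d_0(z)<2Lr$. Then $d_0$ is finite and 1-Lipschitz.

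Put $\rho'=2^{-2N-5}\rho/\sqrt n$. Mollifying $d_0+2\rho'$ at scale $\rho'$, we get a smooth 1-Lipschitz function $d$ such that

$$d_0+\rho'\le d\le d_0+3\rho',\qquad|D^2d|\le C_0/\rho' .$$

Every ball $B(x,d(x))$ is full, and $d\le6Lr$ on $X$. All balls used below lie within a multiple of $r$ from $z$, this multiple being independent of $\delta$ and of the data. We take $\delta$ so small that they lie in $B(z,r/\delta)$.

*Step 3. If $B(x,s)$ and $B(y,s)$ are full, then*

$$|\pi(y-x)|\le C_0(s+\delta|y-x|).\tag{17}$$

We may assume that $\pi(y-x)\ne0$. Let $e$ be the corresponding unit vector. By fullness and the choice of $\kappa$, there are $x'\in B(x,s)$ and $y'\in B(y,s)$ with $\langle T(x')-T(y'),e\rangle\ge4\kappa$. The component of $T(x')-T(y')$ in $V^\perp$ has norm at most $2\delta$. Together with (9), this gives

$$4\kappa|\pi(y-x)|-2\delta|y-x|\le\langle T(x')-T(y'),y-x\rangle\le\delta(|y-x|+2s)+4(R+1)s,$$

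which proves (17).

*Step 4. Construction of $F$.* Fix a smooth function $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to 1. Put

$$\vartheta=\frac1N\sum_{i=N+1}^{2N}\chi(\cdot-i).$$

This function is constant on $[N+1,2N]$, so $\sum_j|\vartheta'(j-s)|\le C/N$ for every $s$. For $Q=(j,m)\in\mathbb Z\times\mathbb Z^n$ define

$$w_Q(x)=\vartheta\big(j-\log_2d(x)\big)\prod_{k=1}^n\chi(2^{-j}x_k-m_k).$$

Then $\sum_Qw_Q=1$, and

$$\sum_Q|w_Q(y)-w_Q(x)|\le\frac CN\Big|\log\frac{d(y)}{d(x)}\Big|+\frac{C|y-x|}{2^Nd(x)},\tag{18}$$

$$\sum_Q|\nabla w_Q|\le\frac C{Nd},\qquad\sum_Q|D^2w_Q|\le\frac C{\rho'd}.\tag{19}$$

Set $r_Q=2^{j+1}\sqrt n$ and $X_Q=B(2^jm,r_Q)$. Call $Q$ *active at $x$* if $w_Q(x)>0$. In that case $2^Nd(x)<2^j<2^{2N+1}d(x)$, and consequently

$$B(x,2^Nd(x))\subset X_Q,\qquad\gamma r_Q\le2^{-N}d(x).\tag{20}$$

Only finitely many $Q$ are active somewhere on $X$. For each of them, apply Lemma 11 on $X_Q$ to obtain $(A_Q,S_Q,u_Q)$ and $f_Q$.

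A point $x$ at which $Q$ is active is regular for this application. This is clear if $r_Q\le\rho$. If $r_Q>\rho$, then $d(x)>8\rho'$, so $d_0(x)>d(x)/2\ge\gamma r_Q$. Let $q_Q(x)$ be the covector given by Lemma 11(b).

Add one constant to both $u_Q$ and $f_Q$ so that $u_Q=\ell$ at a point $x_Q$ minimizing $d$ on $X_Q$. Put $g_Q=f_Q-\ell$. For $y\in X_Q$, the balls of radius $d(y)$ centered at $y$ and at $x_Q$ are both full. Hence (14), (17), (20) and $\delta\le\gamma$ give

$$|u_Q(y)-\ell(y)|+|g_Q(y)|\le C_0\big(d(y)+2^{-N}d(x)\big)\quad\text{if $Q$ is active at $x$ and $y\in X_Q$.}\tag{21}$$

On $X$ define

$$F=\sum_Qw_Qf_Q,\qquad a=\sum_Qg_Q\nabla w_Q,\qquad q=\sum_Qw_Qq_Q+a .$$

Only active indices contribute to these sums. By (19) and (21),

$$|F-\ell|\le C_0d,\qquad|a|\le C/N.\tag{22}$$

In particular, $q(x)\in\Sigma+(\zeta+C/N)\mathbb B$.

In the same way, the gradient of $\sum_Qw_Qu_Q$ lies a.e. in $\Omega+(C/N)\mathbb B$. By Lemma 11(a) and (20), this function differs from $F$ by at most $2^{-N}d$. The growth estimate in (16) follows.

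It remains to prove (7). Let $x,y\in X$ and $t=|y-x|$.

*Step 5. The case $t\le L_2d(x)$.* By (20), $y\in X_Q$ for every $Q$ active at $x$. Thus

$$e_F(x,q(x);y)=\sum_Qw_Q(x)\,e_{f_Q}(x,q_Q(x);y)+\mathcal E,$$

where

$$\mathcal E=\langle a(x),y-x\rangle-\sum_Q\big(w_Q(y)-w_Q(x)\big)g_Q(y).$$

The sum of the terms $w_Q(x)e_{f_Q}$ is at most $b_{\zeta,M}(t)t$ for a suitable $M$, since $r_Q\ge\rho'$ and $\rho/\rho'$ depends only on $n$ and $N$.

We claim that $|\mathcal E|\le Ct/N$. For $Q$ active at $x$ or at $y$, (21) gives $|g_Q(y)|\le C(d(y)+2^{-N}d(x))$. If $t\le d(x)/2$, the right side of (18) is at most $Ct/(Nd(x))$, and the claim follows. If $d(x)/2<t\le L_2d(x)$, then $d(y)\le Cd(x)$ and $d(y)|\log(d(y)/d(x))|\le Cd(x)$. Multiply the term $d(y)$ by the bound (18), and the term $2^{-N}d(x)$ by the trivial bound 2. The result is at most $Cd(x)/N\le Ct/N$, as claimed.

For $t\le\rho'/2$ we also write

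$$\mathcal E=-\sum_Q\big(w_Q(y)-w_Q(x)-\langle\nabla w_Q(x),y-x\rangle\big)g_Q(x)-\sum_Q\big(w_Q(y)-w_Q(x)\big)\big(g_Q(y)-g_Q(x)\big).$$

The sums run over the indices active at $x$ or at $y$. For these, both points lie in $X_Q$, $|g_Q(x)|\le Cd(x)$, and $g_Q$ is $C$-Lipschitz. By (19), $|\mathcal E|\le Ct^2/\rho'$.

*Step 6. The case $t>L_2d(x)$.* We show that

$$F(y)-F(x)\ge\sigma_\Omega(y-x)-\big(\tfrac12\eta+C_0/L_2+C_02^{-N}\big)t.\tag{23}$$

Suppose first that $t\ge L_2d(y)$. By (22), $F-\ell$ is bounded by $C_0t/L_2$ at both points. Then (23) follows from (14) and from (17) with $s=t/L_2$.

Suppose now that $t<L_2d(y)$, and let $Q$ be active at $y$. Note that $d(y)\le2t$. By (20) and the choice of $N$,

$$B(x,d(x))\subset X_Q,\qquad d(x)+\gamma r_Q\le t/L_1 .$$

The ball $B(x,d(x))$ is full and $\gamma\le\kappa$. Hence Lemma 11(a) shows that $A_Q$ satisfies the hypothesis of (15), and we get

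$$f_Q(y)\ge u_Q(y)\ge u_Q(x)+\sigma_\Omega(y-x)-\tfrac12\eta t .$$

By (21) and (22), $|u_Q(x)-F(x)|\le C_0(1/L_2+2^{-N})t$. Averaging with the weights $w_Q(y)$ proves (23).

We fix $L_2$ so that the term $C_0/L_2$ in (23) is at most $\eta/2$. Since

$$I_T(x,y)+\langle q(x),y-x\rangle\le\sigma_\Omega(y-x)+(\delta+\zeta+C/N)t,$$

we obtain $e_F(x,q(x);y)\le(\eta+\zeta+C/N)t$.

This bound now holds for all $x,y\in X$. The second bound contained in $b_{\zeta',M}$ was obtained in Step 5 for $t\le\rho'/2$. For $t>\rho'/2$ it follows from the first one after increasing $M$. Thus $F$ has the properties announced in Step 2. $\square$

**Proof of Proposition 8** By Lemma 12, Lemma 11 applies to every $(K,\Sigma)\in\mathcal A$ with $\kappa=0$, $\zeta=\eta$ and $\gamma=1/2$. Denote its constants by $\delta_{K,\Sigma}<\eta$ and $M_{K,\Sigma}$. The resulting potential also serves every pair $(K_1,\Sigma_1)$ within distance $\delta_{K,\Sigma}$, because $K_1\subset K+\delta_{K,\Sigma}\mathbb B$ and $\Sigma+\eta\mathbb B\subset\Sigma_1+2\eta\mathbb B$.

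Cover $\mathcal A$ by finitely many such neighborhoods, and take the least $\delta$ and the largest $M$. This settles the radii $r\in[\rho,r_0]$. For $r<\rho$ the conclusion is contained in the hypothesis, since $\beta_0\le\beta_1$. $\square$

## 4 Integration of submonotone operators

We can now prove statement (I).

**Theorem 13** *Let $T$ be a maximal submonotone operator with nonempty values on an open set $U\subset\mathbb R^n$. Then there are a maximal submonotone operator $S$ with nonempty values on $U$ and a lower-$C^1$ function $f:U\to\mathbb R$ such that*

$$T(x)+S(x)=\partial f(x)\qquad\text{for every }x\in U.$$

*In particular, $T+S$ is maximal cyclically submonotone on $U$.*

**Proof** *Step 1. Uniform estimates.* Assume first that $T$ is a cusco on $\mathbb R^n$ with values in $\mathbb B$, and that

$$\langle p-p',x-x'\rangle\ge-\omega(|x-x'|)\,|x-x'|\qquad(p\in T(x),\ p'\in T(x')),\tag{24}$$

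where $\omega$ is nondecreasing and $\omega(0+)=0$. The mollifications $T_m$ of a Borel selection of $T$, at scale $1/m$, are Lipschitz and $\mathbb B$-valued. They satisfy (24) with the same $\omega$.

Put $R_k=n+k$ and $\eta_1=1/4$. Recursively, let $\delta_k,M_k$ be given by Proposition 8 for $R_k,\eta_k$, and set $\eta_{k+1}=\delta_k/2$. Then $\eta_k\to0$. Choose decreasing radii $\rho_k>0$ with

$$\omega(4\rho_k)\le\delta_k,\qquad\rho_k\le\eta_k/k .$$

Fix $m$ and take $k\ge\max(m,\operatorname{Lip}T_m)$. Then $T_m$ has $\mathcal P(R_k,2\eta_k,\beta^{(k)},\rho_k)$ with $\beta^{(k)}\equiv2\eta_k$. Indeed, for any $q\in\Sigma$ the linear function $\langle T_m(z)+q,\cdot\rangle$ is a suitable potential on $B(z,\rho_k)$.

Applying Proposition 8 for $j=k-1,\dots,1$, we find that $T_m$ has $\mathcal P(R_j,2\eta_j,\beta^{(j)},\rho_j)$, where

$$\beta^{(j)}(t)=\min\{2\eta_j,\ \beta^{(j+1)}(t)+M_jt/\rho_{j+1}\}.$$

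In particular, with $C_j=\sum_{i<j}M_i/\rho_{i+1}$,

$$\beta^{(1)}(t)\le\beta_m(t):=\min_{j\le m}(2\eta_j+C_jt).$$

The constants $\eta_j,C_j$ do not depend on $m$. Hence $\beta_m$ decreases to a nondecreasing function $\beta$ with $\beta(0+)=0$.

*Step 2. The local result.* Fix $z$. Since $(\mathbb B,(n-1)\mathbb B)$ is admissible, $T_m$ has an $(n\mathbb B,\beta_m)$-potential $f_m$ on $B(z,\rho_1)$. We normalize $f_m(z)=0$ and denote its covectors by $q_m(x)$. Let $t=|y-x|$. Adding (7) for $(x,y)$ and for $(y,x)$ gives

$$\langle q_m(y)-q_m(x),y-x\rangle\ge-2\beta_m(t)t,\tag{25}$$

while (7) and (24) give

$$f_m(y)\ge f_m(x)+\langle T_m(x)+q_m(x),y-x\rangle-(\omega(t)+\beta_m(t))t.\tag{26}$$

The functions $f_m$ are equi-Lipschitz. Pass to a subsequence along which they converge to a function $f$ and the graphs of $q_m$ converge. By (25), convexifying the limit graph yields a submonotone cusco $S$ on the open ball.

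At each $x$, a cluster point of $T_m(x)+q_m(x)$ belongs to $T(x)+S(x)$ and satisfies the limit form of (26). It follows that $f$ is approximately convex and that this cluster point lies in $\partial f(x)$. So the submonotone cuscos $T+S$ and $\partial f$ meet everywhere. They are equal by Lemma 1.

*Step 3. The general case.* Multiply $T$ by a nonnegative smooth function with compact support in $U$, and extend it by zero. By compactness, the result is bounded and satisfies (24) for some $\omega$. After normalization, Steps 1 and 2 apply to it.

We thus obtain a cover of $U$ by open balls $U_i$ on which $T+S_i=\partial f_i$. Let $(\chi_i)$ be a subordinate locally finite smooth partition of unity, and set

$$f=\sum_i\chi_if_i,\qquad S=\sum_i(\chi_iS_i+f_i\nabla\chi_i).$$

Then $S$ is a submonotone cusco. The sum and product rules give $\partial f\subset T+S$, and equality follows from Lemma 1. By Spingarn's theorem, $f$ is lower-$C^1$. The last assertion follows from (S). $\square$

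**Corollary 14** *For a locally Lipschitz function $g$ on an open set $U\subset\mathbb R^n$, the following are equivalent:*

(i) *$g$ is a difference of two lower-$C^1$ functions on $U$;*

(ii) *there are submonotone cuscos $T_1,T_2$ on $U$ with $\nabla g(x)\in T_1(x)-T_2(x)$ for almost every $x$.*

**Proof** For (i)$\Rightarrow$(ii), take the two subdifferentials. Conversely, write $T_2+S=\partial f$ as in Theorem 13. Since $f$ is lower-$C^1$, the sets $\partial f(x)$, $T_2(x)$ and $S(x)$ are singletons a.e. Hence $\nabla(g+f)\in T_1+S$ a.e. Clarke's gradient formula gives $\partial(g+f)\subset T_1+S$, so $g+f$ is lower-$C^1$. $\square$

**Corollary 15** *For every submonotone cusco $T$ on an open set $U\subset\mathbb R^n$ there is a lower-$C^1$ function $f$ such that each $\partial f(x)$ contains a translate of $T(x)$. In particular, $\dim T(x)\le\dim\partial f(x)$ for all $x\in U$.*

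This is immediate from Theorem 13, and it is the precise meaning of (Z). Lower-$C^1$ functions are locally semiconvex with some modulus. The covering theorem of [11], by Lipschitz surfaces described by differences of semiconvex functions, therefore holds for all submonotone cuscos in $\mathbb R^n$.

We finally turn to infinite dimensions. In the terminology of [8], an operator is *d-submonotone* if, for every $x_0$, every unit vector $e$ and every $\varepsilon>0$, inequality (1) holds when $x,x'$ are near $x_0$ and $(x-x')/\|x-x'\|$ is near $e$.

**Theorem 16** *There is a bounded submonotone cusco $T$ on $\ell^2$ with the following property. On no neighborhood of $0$ does $\partial f\subset T+S$ hold with $f$ locally Lipschitz and $S$ d-submonotone.*

**Proof** *Step 1. For each $n\ge2$ there is a Lipschitz monotone map $A_n:\mathbb R^n\to\mathbb B$, equal to $a/|a|$ for $|a|\ge1$, with the following property. If $u$ is $\Lambda$-Lipschitz on the open unit ball and $D^2u\ge\operatorname{sym}DA_n$ there as distributions, then $\Lambda\ge n/36$.*

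Let $0\le\chi\le1$ be smooth, compactly supported in the open unit ball, and equal to 1 on $\frac12\mathbb B$. For a large $\lambda$ put

$$c_j=\cos(\lambda^ja_j),\qquad s_j=\lambda^{-j}\sin(\lambda^ja_j),\qquad\alpha_i=c_i\sum_{j>i}s_j,$$

and define

$$A_n(a)=\frac a{\max(1,|a|)}+\chi\alpha .$$

We have $\alpha=O(1/\lambda)$ and $\operatorname{sym}D\alpha=\frac12(c\otimes c-\operatorname{diag}(c_i^2))+O(1/\lambda)$. Hence, for large $\lambda$, $|A_n|\le1$ and $\operatorname{sym}DA_n\ge\frac12\chi\,c\otimes c$ a.e. In particular, $A_n$ is monotone.

Fix a smooth probability density $\varphi$, supported in $\frac12\mathbb B$, with $\int|\nabla\varphi|\le3n$. Since $\int\varphi|c|^2\to n/2$, any $u$ as above satisfies

$$\sum_{i,j}\int\varphi\,c_ic_j\,\partial_i\partial_ju\ge\frac12\int\varphi|c|^4\ge\frac{n^2}9$$

when $\lambda$ is large. As $u$ is convex, the diagonal terms add up to at most $\int\varphi\,\operatorname{tr}D^2u\le3n\Lambda$. For $i<j$, two integrations by parts give

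$$\int\varphi\,c_ic_j\,\partial_i\partial_ju=\int s_j\,\partial_j\big(\partial_i(\varphi c_i)\,\partial_ju\big)=O(\Lambda/\lambda),$$

because $\partial_j^2u$ has mass $O(\Lambda)$ on $\frac12\mathbb B$. Taking $\lambda$ large, depending only on $n$, we get $n^2/9\le4n\Lambda$.

*Step 2. The operator.* For $(z,x)\in\mathbb R\times\mathbb R^n$, let $B_n(z,x)=A_n(x/z^2)$ if $z\ne0$, and let $B_n(0,\cdot)$ be the subdifferential of the norm. This operator has closed graph. We claim that

$$\langle p-p',x-x'\rangle\ge-2|z^2-z'^2|\qquad(p\in B_n(z,x),\ p'\in B_n(z',x')).$$

If $|x|\ge z^2$ and $|x'|\ge z'^2$, both covectors are subgradients of the norm, and the claim is clear. Otherwise we may assume that $x'=z'^2a'$ with $z'\ne0$ and $|a'|<1$. If $z\ne0$, write $x=z^2a$ and use

$$x-x'=z^2(a-a')+(z^2-z'^2)a' .$$

If $z=0$, use $\langle p-p',x\rangle\ge0$. This proves the claim, and shows that $\{0\}\times B_n$ is submonotone.

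Identify $\ell^2$ with $\mathbb R\oplus\bigoplus_{k\ge1}\mathbb R^{4^k}$, and set

$$T(z,(x_k))=\{0\}\times\prod_k2^{-k}B_{4^k}(z,x_k).$$

The tails are uniformly small, so $T$ is a bounded submonotone cusco.

*Step 3. Conclusion.* Suppose that $\partial f\subset T+S$ near $0$, where $f$ is $\Lambda$-Lipschitz and $S$ is d-submonotone. Fix $k$, let $n=4^k$, and restrict $f$ to the coordinates $(z,x_k)$. For small $z\ne0$ and $|a|<1$ put

$$u_z(a)=z^{-2}\big(f(z,z^2a)-f(z,0)\big).$$

By the chain rule, $\nabla u_z(a)-2^{-k}A_n(a)$ is a.e. the $k$-th component of an element of $S(z,z^2a)$. Since the unit sphere of $\mathbb R^n$ is compact, d-submonotonicity at $0$ shows that this field satisfies (1) a.e. with $\varepsilon=\varepsilon_z\to0$.

This inequality is preserved by mollification. Hence a uniform cluster point $u$ of $(u_z)$, as $z\to0$, satisfies $D^2u\ge2^{-k}\operatorname{sym}DA_n$. Step 1 gives $\Lambda\ge2^{-k}n/36=2^k/36$ for every $k$, which is impossible. $\square$

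**Remark 1** Under (24) and $|T|\le1$, the proof of Theorem 13 gives a local complement $S$ with $|S|\le n$, whose modulus depends only on $n$ and $\omega$. This dependence comes from compactness and is not explicit. We do not know whether the modulus of $S$ can always be taken to be a constant multiple of $\omega$.
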